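# Testing homogeneity in a heteroscedastic contaminated normal mixture under unknown correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large-scale testing, correlation among the $z$-scores distorts their histogram and can imitate real effects. Homogeneity tests based on an empirical null are derived for independent scores and can lose their level under very weak correlation. We determine when effects can be detected from a single vector of $z$-scores whose correlation matrix is unknown, apart from a lower bound $1-\rho$ on its smallest eigenvalue. For every $0<\rho<1$ we obtain the exact detection boundary and the limiting minimax risk on that boundary. For a mean shift the boundary has four phases. One test, built from Hermite functions, is optimal for every distribution of the effects. We also show that if the largest pairwise correlation tends to zero, however slowly, a scale-invariant test attains the boundary known for independent data. No fixed positive bound on the correlations allows this.

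**Keywords:** Detection boundary; empirical null; Hermite polynomial; homogeneity test; unknown correlation.

## 1. Introduction

A microarray, imaging or genome-wide study ends with thousands of test statistics, and the first question is whether any of them carries a real effect. In the prostate data of Efron [7], for instance, each of $n=6033$ genes yields a $z$-score $X_i$ that should be $N(0,1)$ when the gene is null. Histograms of null scores are often wider or narrower than this, which led Efron to estimate an empirical null. Building on Dai and Charnigo [4], Niu, Li and Fu [17] modelled the scores by
$$(1-\alpha)N(0,\sigma_1^2)+\alpha N(\mu,\sigma_2^2)\tag{1}$$
and constructed an EM-test of homogeneity.

That theory treats the scores as independent. Yet correlation is one of the main reasons why an empirical null is needed [6], and a free null variance does not protect against it. To see this, let $\hat\sigma^2=n^{-1}\sum X_i^2$ and evaluate the modified likelihood of [17] at $\mu=\bar X$, $\sigma_1=\sigma_2=\hat\sigma$ and an initial weight $\alpha_1$. By concavity of the logarithm, the EM-test statistic is at least $\alpha_1n\bar X^2/\hat\sigma^2+2\log\alpha_1$. If null scores have a common correlation $\rho_n$ with $n\rho_n\to\infty$, the type I error therefore tends to one. The underlying question is which effects can be told apart from correlation by any test.

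For independent scores the limits of detection are known. Put
$$\alpha=n^{-\beta},\qquad \mu=\sigma_1\sqrt{2r\log n},\qquad \sigma=\sigma_2/\sigma_1 .$$
Ingster [12] and Donoho and Jin [5] treated $\sigma=1$, and Cai, Jeng and Jin [2] general $\sigma$; see also [3]. For $r>0$, detection is possible when $\beta$ is below
$$\beta^{\rm ind}(r,\sigma^2)=\begin{cases}\dfrac12+\dfrac r{2-\sigma^2},&2\sqrt r+\sigma^2<2,\\[2mm] 1-(1-\sqrt r)_+^2/\sigma^2,&\text{otherwise},\end{cases}\tag{2}$$
and impossible when $\beta$ is above it. Under dependence, Hall and Jin studied higher criticism for a strongly dependent stationary process [9], and showed how to exploit known or estimable correlations that decay away from the diagonal [10]. Kotekal and Gao [14] found minimax rates for equicorrelated and grouped noise of known structure. Liu and Xie [15] and Jin, Ke and Wang [13] give calibrations for arbitrary correlation.

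A second line of work describes the distortion itself. Efron [6], Schwartzman [18], and Azriel and Schwartzman [1] studied the histogram of correlated null scores through Hermite expansions. Sun and Stephens [20], whose aim is closest to ours, fitted such an expansion together with the effects and found empirically that the two can often be separated. These papers do not determine when separation is possible.

We answer that question when at most a fraction $\rho$ of the variance of each score is shared with other scores. The number of factors, their loadings and their arrangement are arbitrary and unknown. The correlation matrix then has about $n^2/2$ free entries and cannot be estimated from $n$ scores. We show that it can nevertheless disturb only about $\log n/\operatorname{arcosh}(1/\rho)$ coefficients of the histogram in a suitable basis, and that it can disturb all of these. This gives matching upper and lower bounds.

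Section 2 describes the tests and their asymptotic properties. Section 3 evaluates the boundary in examples. All proofs are in the Appendix.

## 2. Main Results

Let $S$ be the set of non-null indices. Under $H_0$ it is empty. Under the alternative it contains each index independently with probability $\alpha$. Given $S$, let $Z\sim N(0,R)$ for an unknown correlation matrix $R$. We allow $R$ to depend on $S$, since non-null genes may be regulated together.

Our main model is
$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n.\tag{3}$$
Here $\theta_i=0$ for $i\notin S$. Given $S$, the other $\theta_i$ are drawn independently from a distribution $G$, independently of $Z$. When $G=N(\mu,\sigma^2-1)$, each $X_i$ has distribution (1) with $\sigma_1=1$. For unknown $\sigma_1$ and arbitrary $\sigma_2>0$ we use the model
$$X_i=\sigma_1Z_i\quad(i\notin S),\qquad X_i=\mu+\sigma_2Z_i\quad(i\in S).\tag{4}$$

### 2.1. Hermite tests

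Write $L=\log n$ and $t_n=\sqrt{2L}$. Let $H_k$ be the monic Hermite polynomials orthogonal under $N(0,1)$, and let $h_k=H_k/\sqrt{k!}$. For $0<\rho<1$ define
$$\omega=\operatorname{arcosh}\frac1\rho,\qquad a=\Big(\frac{1+\rho}{1-\rho}\Big)^{1/4},\qquad b=\Big(\frac{2}{\rho\sqrt{1-\rho^2}}\Big)^{1/2}.$$
The test $\varphi_\rho$ for model (3) is computed as follows.

*Step 1.* With $p_j=4^{-j}\binom{2j}{j}$ and $M=\lceil b^2L/4\rceil$, form
$$g_m(x)=e^{(1-a^2)x^2/4}\sum_{j=0}^m p_{m-j}\,\frac{e^{j\omega}H_{2j}(ax)}{2^j\,j!},\qquad m=0,\dots,M.$$

*Step 2.* With $\gamma(t)=\min(n^{-1},n^{-1/2}e^{-\omega t})$, put
$$g=\sum_{m=0}^M\gamma(m)g_m,\qquad \chi(x)=\min(1,e^{x^2/2}/n),\qquad \Psi(x)=g(x)1(|x|\le t_n)+L^2\chi(x).$$

*Step 3.* Reject $H_0$ when $T_n=\sum_{i=1}^n\Psi(X_i)$ exceeds $L^3$.

The term $\chi$ plays the role of the reciprocal $p$-value in the harmonic mean test [22].

The test $\varphi_0$ for model (4) uses a bound $\rho_n\to0$ on the correlations. Let $\eta=\max(\rho_n,1/L)^{1/2}$ and $k_n=L/\log\{1/(3\eta)\}$. It rejects when
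$$\max_i|X_i/\hat\sigma|>(1+\eta)t_n\qquad\text{or}\qquad\max_{k_n\le k\le L}\ \sum_{i=1}^nh_k(X_i/\hat\sigma)>L^3n^{1/2+\eta}.$$
Like the EM-test, it is scale invariant. The null expansion of the EM-test in [17] involves the Hermite polynomials of degrees one and four, whereas $\varphi_0$ uses only degrees that grow with $n$.

### 2.2. Asymptotic properties

We consider the following conditions.

- **C1.** The smallest eigenvalue of $R$ is at least $1-\rho$, where $0<\rho<1$.
- **C2.** The smallest eigenvalue of the submatrix $R_{SS}$ is at least $1-\rho_1$, where $0\le\rho_1\le\rho$.
- **C3.** $|R_{ij}|\le\rho_n$ for all $i\ne j$.

Condition C1 holds in every factor model whose factors explain at most a fraction $\rho$ of each variance. With $\rho_1=\rho$, Condition C2 adds nothing to C1. With $\rho_1=0$, it says that the non-null scores are mutually independent.

The risk $\mathcal R_n(\varphi)$ of a test is its largest type I error plus its largest type II error, each taken over all choices of $R$ allowed by the stated conditions. In model (4) we also maximize over $\sigma_1$. Let $\mathcal R_n^*$ be the infimum of the risk over all tests, including tests that use $\alpha$ and $G$.

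Define
$$r_1=\frac{\rho\sqrt{1-\rho^2}}{\omega},\qquad r_2=\frac{(1+\rho)\sqrt{1-\rho^2}}{2\omega},\qquad r_3=\frac{(1+\rho)^2}{4}.$$
Then $0<r_1<r_2<r_3<1$. Put
$$\beta_\rho(r)=\begin{cases}
r/\rho,&0\le r\le r_1,\\[1mm]
\dfrac r\rho+\dfrac1\omega\left\{\operatorname{arcosh}\sqrt{\dfrac r{r_1}}-\sqrt{\dfrac r{r_1}\Big(\dfrac r{r_1}-1\Big)}\right\},&r_1\le r\le r_2,\\[3mm]
\dfrac12+\dfrac r{1+\rho},&r_2\le r\le r_3,\\[3mm]
1-\dfrac{(1-\sqrt r)_+^2}{1-\rho},&r\ge r_3 .
\end{cases}\tag{5}$$
Finally, for independent $\theta\sim G$ and $\zeta\sim N(0,1)$, let
$$w_n(u)=n^{\beta_\rho(u^2/t_n^2)-1},\qquad D_n(y)=n\alpha\,E\,w_n\big(\theta+y+\sqrt{\rho-\rho_1}\,\zeta\big).$$
The first theorem says that $D_n$ decides detectability for every effect distribution.

**Theorem 2.1.** *Consider model (3) under C1 and C2, and let $W\sim N(0,\rho_1)$. There is a constant $C$, depending only on $\rho$, such that for all $n\ge3$, all $\alpha$ and all $G$,*
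$$P\{D_n(W)\le L^{-7}\}-\frac C{\sqrt L}\ \le\ \mathcal R_n^*\ \le\ \mathcal R_n(\varphi_\rho)\ \le\ P\{D_n(W)\le L^{6}\}+\frac C{\sqrt L}.$$
*If only C1 is imposed and $R$ is not allowed to depend on $S$, the minimax risk is still at least $1-C/\sqrt L$ whenever $n\alpha\,Ew_n(\theta+\sqrt\rho\,\zeta)\le L^{-8}$.*

For the contaminated normal mixture the two bounds have the same limit. Set $\beta_{\rho,0}=\beta_\rho$ and
$$\beta_{\rho,v}(r)=\max_{u\in\mathbb R}\big\{\beta_\rho(u^2)-(u-\sqrt r)^2/v\big\},\qquad v>0 .$$

**Theorem 2.2.** *Consider model (3) under C1 and C2. Fix $0<\beta<1$, $r\ge0$, $\sigma\ge1$ and $x\in\mathbb R$. Let*
$$\alpha=n^{-\beta},\qquad G=N\big(\sqrt{2rL}+x,\ \sigma^2-1\big),\qquad v=\sigma^2-1+\rho-\rho_1 .$$
*As $n\to\infty$, both $\mathcal R_n^*$ and $\mathcal R_n(\varphi_\rho)$ converge to*
$$\begin{cases}0,&\beta<\beta_{\rho,v}(r),\\ \Phi(-x/\sqrt{\rho_1}),&\beta=\beta_{\rho,v}(r),\ r>0,\ \rho_1>0,\\ 1,&\beta>\beta_{\rho,v}(r),\end{cases}$$
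*where $\Phi$ is the standard normal distribution function. In particular, (5) is the detection boundary for a mean shift under C1 alone.*

The last theorem shows when the boundary for independent scores survives.

**Theorem 2.3.** *Consider model (4) under C3, with $\alpha=n^{-\beta}$, $\mu=\sigma_1\sqrt{2rL}$ and $\sigma_2=\sigma\sigma_1$.*

*(i) If $\rho_n\to0$, then $\mathcal R_n(\varphi_0)\to0$ for all $r>0$, $\sigma>0$ and $0<\beta<\beta^{\rm ind}(r,\sigma^2)$.*

*(ii) If $\rho_n=\rho\in(0,1)$ is fixed, $\sigma\ge1$ and $0<r<1$, then $\mathcal R_n^*\to1$ for all $\beta$ in an interval below $\beta^{\rm ind}(r,\sigma^2)$. This holds even if $\sigma_1$ is known.*

The shape of (5) can be explained as follows. Under C1 we may write $X_i=\xi_i+\sqrt{1-\rho}\,\varepsilon_i$ with independent standard normal $\varepsilon_i$. Under $H_0$, the histogram of the latent values $\xi_i$ can fluctuate by as much as its own expectation. The independent noise damps the $k$th Hermite coefficient of this fluctuation by $e^{-k\omega/2}$, which reaches the sampling error $n^{-1/2}$ at $k=L/\omega$. The empirical null produced by correlation thus has about $L/\omega$ free parameters.

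In the first phase of (5), a signal is detectable once it is too large to be a cluster of correlated null scores. In the second, correlation and sampling error together hide signals that neither hides alone. In the last two, sampling error is the only obstacle, and the boundary is $\beta^{\rm ind}(r,1-\rho)$.

### 2.3. Choice of $\rho$ and the critical value

The bound $\rho$ must be supplied by the user, and it can be treated as a sensitivity parameter. The type I error of $\varphi_\rho$ remains $O(L^{-1/2})$ for every covariance matrix with variances at most 1 and eigenvalues at least $1-\rho$. This covers the empirical nulls $N(0,\sigma_1^2)$ with $1-\rho\le\sigma_1^2\le1$.

A guarantee for every $n$ is also available. Let $\phi_v$ be the density of $N(0,v)$, let $\phi=\phi_1$, and define
$$\mathcal Kf(u)=\int f(x)\,\phi_{1-\rho}(x-u)\,dx .$$
Conditioning on the latent values shows that, under $H_0$ and C1,
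$$E|T_n|\le c_n:=n\int|\mathcal K\Psi|\,\phi_\rho+\Big(n\int\Psi^2\phi\Big)^{1/2}.\tag{6}$$
Rejecting when $T_n>c_n/q$ therefore has level at most $q$. Lemma A.3 gives $c_n=O(L^{5/2})$, so for large $n$ this test is at least as powerful as $\varphi_\rho$. The calibration is conservative, and we have not optimized the powers of $L$.

## 3. Numerical Examples

The values in this section come from the formulas above. We have not studied finite-sample power by simulation.

**Table 1.** The detection boundary $\beta_\rho(r)$ for a mean shift.

| | $r=0.02$ | $0.05$ | $0.1$ | $0.2$ | $0.4$ | $0.6$ |
|---|---|---|---|---|---|---|
| independent | 0.520 | 0.550 | 0.600 | 0.700 | 0.865 | 0.949 |
| $\rho=0.01$ | 0.446 | 0.533 | 0.599 | 0.698 | 0.864 | 0.949 |
| $\rho=0.1$ | 0.200 | 0.430 | 0.562 | 0.682 | 0.850 | 0.944 |
| $\rho=0.3$ | 0.067 | 0.167 | 0.333 | 0.610 | 0.808 | 0.927 |
| $\rho=0.6$ | 0.033 | 0.083 | 0.167 | 0.333 | 0.667 | 0.875 |

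Unknown correlation costs little for rare, strong effects and a great deal for numerous, weak ones. Since $\beta_\rho(0)=0$, a mean shift must be of order $\sqrt{\log n}$ for every $\beta>0$. Under independence, a bounded shift suffices when $\beta<1/2$.

For pure variance contamination under C1 alone, the boundary is $\max_{z\ge0}\{\beta_\rho(z)-z/(\sigma^2-1)\}$. It equals zero exactly when $\sigma^2\le1+\rho$, and it equals $1-1/(\sigma^2-\rho)$ when $\sigma^2\ge2+\rho$.

The fit to the police data in [17] has $n=2749$, $\alpha=0.049$, $\mu\approx0$ and $\sigma^2\approx3.52$. This gives $\beta\approx0.38$, while the boundary exceeds $0.60$ for every $\rho$. With $\sigma_1$ taken as known, a contamination of that kind lies in the asymptotically detectable region.

Three related problems remain open.

- When $R$ cannot depend on $S$, our results place the boundary between $\beta_{\rho,\sigma^2-1}$ and $\beta_{\rho,\sigma^2-1+\rho}$, but do not identify it.
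- We do not know the exact boundary under C3 with a fixed bound.
- We do not know the exact boundary under C1 with completely unknown $\sigma_1$.

## Appendix A. Proofs

Five lemmas precede the proofs of the theorems. Lemmas A.1 and A.2 connect $w_n$ with Hermite functions, and Lemma A.3 gives the properties of the test. Lemmas A.4 and A.5 show how correlation imitates a signal.

Throughout, $n$ is large, $s=1-\rho$ and $u_n=(1+\rho)t_n/2$. Positive constants $c$ and $C$ depend only on $\rho$. In the proofs of Theorems 2.2 and 2.3 they may depend on the fixed parameters of those theorems.

The functions $\psi_k=h_k\sqrt\phi$ are orthonormal in $L^2(\mathbb R)$. We use the bound $|h_k(y)|\le e^{y^2/4}$ of [11], and Mehler's formula [21]: for $|q|<1$,
$$\sum_{k\ge0}q^k\psi_k(y)\psi_k(z)=\frac1{\sqrt{2\pi(1-q^2)}}\exp\Big\{-\frac{(1+q^2)(y^2+z^2)-4qyz}{4(1-q^2)}\Big\}.\tag{A.1}$$
For $q=e^{-\omega/2}$ we have $(1+q^2)/(1-q^2)=a^2$ and $abq/(1-q^2)=1/s$. Also $a^4=(1+\rho)/s$ and $a^2b^2=2/(\rho s)$. Taking $y=ax$ and $z=bu$ gives
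$$\phi_s(x-u)=\kappa\,e^{u^2/(2\rho)-x^2/4}\sum_{k\ge0}e^{-k\omega/2}\psi_k(ax)\psi_k(bu),\qquad\kappa=\sqrt{(1-e^{-\omega})/s}.\tag{A.2}$$

Next, $r_2/r_1=\cosh^2(\omega/2)$ and $r_2/r_3=(2/\omega)\tanh(\omega/2)<1$. The first three lines of (5) can be written as
$$\beta_\rho(r)=\frac r\rho+\frac1\omega\min_{0\le\tau\le\omega/2}\Big\{\tau-\frac r{r_1}\tanh\tau\Big\},\qquad 0\le r\le r_3.\tag{A.3}$$
The minimizer $\tau^*$ is $0$, $\operatorname{arcosh}\sqrt{r/r_1}$ and $\omega/2$ in the three phases. Differentiation shows that $\beta_\rho$ is concave and continuously differentiable, with positive derivative on $[0,1)$. Hence $1/n\le w_n(u)\le\min(1,e^{u^2/(2\rho)}/n)$. For $|u|\ge u_n$ we have $w_n(u)=\exp\{-(t_n-|u|)_+^2/(2s)\}$.

Finally, $x\mapsto n^{-1/2}e^{x^2/4}\phi_s(x-u)$ is a Gaussian function with fixed variance and mode $2u/(1+\rho)$. Its values at $\pm t_n$ are at most $\phi_s(t_n-|u|)$. On a half-line where it is monotone, its $L^1$ and $L^2$ norms are at most $C$ times its value at the endpoint. Let $\mathcal X_u=\{|x|>t_n\}$ if $|u|\le u_n$, and $\mathcal X_u=\{|x|\le t_n\}$ otherwise. Then
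$$\big\|n^{-1/2}e^{x^2/4}\phi_s(x-u)\big\|_{L^p(\mathcal X_u)}\le C\phi_s(t_n-|u|),\qquad p=1,2.\tag{A.4}$$

For $y>0$ and $0\le t\le y^2/4$, define
$$\Omega(y,t)=\int_t^{y^2/4}2\operatorname{arcosh}\frac y{2\sqrt z}\,dz .$$
Differentiation in $t$ shows that $\Omega(y,t)=\frac12y^2\tanh\tau-2t\tau$, where $\cosh\tau=y/(2\sqrt t)$. In the limit, $\Omega(y,0)=y^2/2$.

**Lemma A.1.** *If $y>0$ and $m\le y^2/4$, then $H_m(y)>0$ and $\psi_m(y)^2\ge c(m+1)^{-1/2}e^{-\Omega(y,m)}$, with $c$ an absolute constant.*

*Proof.* The function $\lambda_t=(y+\sqrt{y^2-4t})/2$ is decreasing and satisfies $\lambda_t=y-t/\lambda_t$. We have $H_1/H_0=\lambda_0$. If $H_j/H_{j-1}\ge\lambda_{j-1}$, the recurrence $H_{j+1}=yH_j-jH_{j-1}$ gives $H_{j+1}/H_j\ge y-j/\lambda_j=\lambda_j$. Together with Stirling's formula, this yields
$$\log H_m(y)\ge\int_0^m\log\lambda_t\,dt,\qquad\log m!\le\int_0^m\log t\,dt+\tfrac12\log(m+1)+C.$$
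Since $\log(\lambda_t^2/t)=2\operatorname{arcosh}\{y/(2\sqrt t)\}$, we obtain
$$\log h_m(y)^2\ge y^2/2-\Omega(y,m)-\tfrac12\log(m+1)-C.$$
Adding $\log\phi(y)$ proves the claim. ∎

**Lemma A.2.** *For $|u|\le u_n$,*
$$e^{u^2/(2\rho)}\sum_{m=0}^M\gamma(m)\,\psi_m(bu/\sqrt2)^2\ge cL^{-1/2}w_n(u),\tag{A.5}$$
$$e^{u^2/\rho}\sum_{k\ge0}\min(1,ne^{-k\omega})\,\psi_k(bu)^2\le CL^{1/2}\{nw_n(u)\}^2.\tag{A.6}$$

*Proof.* Write $u^2=2rL$, so that $r\le r_3$. Put $y=b|u|/\sqrt2$, so that $y^2/2=Lr/(\omega r_1)$.

For $u=0$, the term $m=0$ gives (A.5). Otherwise let $t^*=y^2/(4\cosh^2\tau^*)$ and $m=\lfloor t^*\rfloor\le M$. In the three phases, $t^*$ is respectively at most, equal to, and at least $L/(2\omega)$. In each case
$$\log\gamma(t^*)+2t^*\tau^*=-L+L\tau^*/\omega .$$
Moreover $\gamma(m)\ge\gamma(t^*)$, and
$$\Omega(y,m)-\Omega(y,t^*)\le\int_m^{t^*}\{2\log(2\cosh\tau^*)+\log(t^*/z)\}\,dz\le C.$$
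By Lemma A.1, the logarithm of the $m$th term in (A.5) is at least
$$\frac{rL}\rho-L+\frac L\omega\Big(\tau^*-\frac r{r_1}\tanh\tau^*\Big)-\tfrac12\log L-C .$$
By (A.3), this proves (A.5).

For $0<\tau\le\omega/2$ we have $\min(1,ne^{-k\omega})\le n^{2\tau/\omega}e^{-2k\tau}$. By (A.1) with $q=e^{-2\tau}$, the left side of (A.6) is at most
$$C\tau^{-1/2}\exp\Big[2L\Big\{\frac r\rho+\frac1\omega\Big(\tau-\frac r{r_1}\tanh\tau\Big)\Big\}\Big].$$
Take $\tau=\max(\tau^*,1/L)$. The exponent then exceeds $2L\beta_\rho(r)$ by at most $2/\omega$, which proves (A.6). ∎

The next lemma shows that $\Psi$ is positive after smoothing. Consequently, no arrangement of the latent values of the null scores can cancel the signal.

**Lemma A.3.** *We have $\mathcal K\Psi\ge cL^{-1/2}w_n$ and $\mathcal K(\Psi^2)\le CL^2\,\mathcal K\Psi$ on $\mathbb R$. In addition, $n\int(\mathcal K\Psi)\phi_\rho\le CL^{5/2}$.*

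*Proof.* We first note the identity
$$e^{-y^2/4}\sum_{j=0}^mp_{m-j}\frac{H_{2j}(y)}{2^jj!}=\sqrt{2\pi}\,\psi_m(y/\sqrt2)^2 .$$
To verify it, multiply by $q^m$ and sum over $m$. Formula (A.1) with $z=0$ gives
$$\sum_jq^j\frac{H_{2j}(y)}{2^jj!}=(1+q)^{-1/2}\exp\Big\{\frac{qy^2}{2(1+q)}\Big\},$$
and $\sum_jp_jq^j=(1-q)^{-1/2}$. The left side thus has generating function $(1-q^2)^{-1/2}\exp[-(1-q)y^2/\{4(1+q)\}]$. So does the right side, by (A.1) on the diagonal.

By (A.2) and orthonormality, $\mathcal K$ maps $e^{x^2/4}\psi_k(ax)$ to $(\kappa/a)e^{-k\omega/2}e^{u^2/(2\rho)}\psi_k(bu)$. The identity now gives
$$\mathcal Kg_m(u)=\sqrt{2\pi}\,(\kappa/a)\,e^{u^2/(2\rho)}\,\psi_m(bu/\sqrt2)^2\ge0.\tag{A.7}$$

Since $H_{2j}/(2^jj!)=\sqrt{p_j}\,h_{2j}$ and $p_j\le1$, we have $|g_m(x)|\le Ce^{m\omega}e^{x^2/4}$. Hence $|g(x)|\le CLn^{-1/2}e^{x^2/4}$. Since $\chi=1$ outside $[-t_n,t_n]$, the usual lower bound for the normal tail gives
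$$\mathcal K\chi(u)\ge cL^{-1/2}\exp\{-(t_n-|u|)_+^2/(2s)\}.\tag{A.8}$$
Let $\tilde g=g\,1(|x|\le t_n)$. By (A.4) and (A.8),
$$|\mathcal K\tilde g(u)-1(|u|\le u_n)\mathcal Kg(u)|\le CL\,\phi_s(t_n-|u|)\le CL^{3/2}\mathcal K\chi(u).$$
For large $n$ it follows that
$$\tfrac12L^2\mathcal K\chi\le\mathcal K\Psi-1(|u|\le u_n)\mathcal Kg\le\tfrac32L^2\mathcal K\chi.\tag{A.9}$$

The first claim follows from (A.9), using (A.5) and (A.7) when $|u|\le u_n$, and (A.8) otherwise. The second follows from (A.7), (A.9) and $\Psi^2\le CL^4\chi$. For the third, (A.7) gives $\int(\mathcal Kg_m)\phi_\rho=C$, so $n\int(\mathcal Kg)\phi_\rho\le CL$. Also $n\int(\mathcal K\chi)\phi_\rho=n\int\chi\phi\le C\sqrt L$. ∎

For the lower bounds we use the norm
$$\|f\|_*=\inf\big\{n\|f_1\|_1+\sqrt n\,\|f_2/\sqrt\phi\|_2:\ f=f_1+f_2\big\}.$$
By the Cauchy–Schwarz inequality, $\|\phi\int f\|_*\le\sqrt n\,|\int f|\le\|f\|_*$.

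Suppose $f$ and $\tilde f$ are densities with $\tilde f\ge\phi/2$ and $f-\tilde f=f_1+f_2$. Distinguishing which of $|f_1|$ and $|f_2|$ is larger gives $(\sqrt f-\sqrt{\tilde f})^2\le2|f_1|+8f_2^2/\phi$. Total variation is bounded by the Hellinger distance, whose square is subadditive over products. Therefore
$$\mathrm{TV}(f^{\otimes n},\tilde f^{\otimes n})^2\le2\|f-\tilde f\|_*+8\|f-\tilde f\|_*^2.\tag{A.10}$$
For a distribution $F$, write $\Delta(F)=n\int w_n\,dF$, and note that $\Delta(F)\ge1$.

**Lemma A.4.** *For every distribution $F$ there is a function $\nu$, supported on $[-t_n,t_n]$, such that*
$$|\nu|\le CL\,\Delta(F)\,\phi_\rho\qquad\text{and}\qquad\|F*\phi_s-\nu*\phi_s\|_*\le CL\,\Delta(F).$$

*Proof.* We give an explicit decomposition when $F$ is a point mass at $u$. The general case follows by integrating its pieces over $u$ and applying Minkowski's inequality.

If $|u|>u_n$, take $\nu=0$. Let $f_2$ and $f_1$ be the parts of $\phi_s(\cdot-u)$ inside and outside $[-t_n,t_n]$. Then $\|f_1\|_1\le w_n(u)$, and (A.4) gives $\sqrt n\|f_2/\sqrt\phi\|_2\le Cnw_n(u)$.

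If $|u|\le u_n$, put
$$\nu_0(z)=b\,e^{(u^2-z^2)/(2\rho)}\sum_{k\le L/\omega}\psi_k(bu)\psi_k(bz).$$
The Cauchy–Schwarz inequality, the bound $|\psi_k|\le1$ and (A.6) give $|\nu_0|\le CL\,nw_n(u)\phi_\rho$. By orthonormality, $\nu_0*\phi_s$ consists of the terms $k\le L/\omega$ of (A.2). The remainder $f_2=\phi_s(\cdot-u)-\nu_0*\phi_s$ therefore satisfies
$$n\|f_2/\sqrt\phi\|_2^2=Ce^{u^2/\rho}\sum_{k>L/\omega}ne^{-k\omega}\psi_k(bu)^2\le CL^{1/2}\{nw_n(u)\}^2 .$$
Let $\nu$ be the restriction of $\nu_0$ to $[-t_n,t_n]$. Since $\int_{|z|>t_n}\phi_\rho\le1/n$, the function $f_1=(\nu_0-\nu)*\phi_s$ satisfies $n\|f_1\|_1\le CL\,nw_n(u)$. ∎

We next realize $\nu$ through the sizes of groups of correlated scores. Divide $[-t_n,t_n]$ into $J=\lceil L\rceil$ equal intervals $I_j$. Put $\pi_j=\int_{I_j}\phi_\rho$ and $N_j=\lceil L^3/\pi_j\rceil$. Take disjoint label sets $\Lambda_j$ of sizes $N_j$ and independent factors $W_l\sim N(0,\rho)$. For $l\in\Lambda_j$ define
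$$\bar A_l=\frac1{2JN_j},\qquad d_l=\phi_s(\cdot-W_l)-\phi .$$
Thus $\sum_l\bar A_l=1/2$.

Cut each $I_j$ into $4J^2$ equal cells. Let $\mathcal E$ be the event that, for every $j$, each cell of $I_j$ contains some $W_l$ with $l\in\Lambda_j$. On $I_j$ the density $\phi_\rho$ varies by a factor of at most $e^{4/\rho}$. Each cell is therefore empty with probability at most $\exp(-cN_j\pi_j/J^2)$, and $P(\mathcal E^c)\le4J^3e^{-cL}$.

The following lemma combines the norming-set construction of quadrature rules [16] with moment matching for normal mixtures [8].

**Lemma A.5.** *On $\mathcal E$, for every distribution $F$ there is a vector $\delta^F=(\delta_l)$ such that*
$$\sum_l\frac{|\delta_l|}{\bar A_l}\le CL^6\Delta(F),\qquad\Big\|F*\phi_s-\phi-\sum_l\delta_ld_l\Big\|_*\le CL\,\Delta(F).$$

*Proof.* Take $\nu$ from Lemma A.4. Call $W_l$ a node of $I_j$ if $l\in\Lambda_j$ and $W_l\in I_j$. For a polynomial $Q$ of degree at most $J$, Markov's polynomial inequality states that $\max_{I_j}|Q'|\le2J^2|I_j|^{-1}\max_{I_j}|Q|$. On $\mathcal E$, it follows that $\max_{I_j}|Q|$ is at most twice the maximum of $|Q|$ over the nodes.

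By the Hahn–Banach theorem there are weights $\delta_l$, vanishing except at nodes, such that for all these $Q$,
$$\sum_{l\in\Lambda_j}\delta_lQ(W_l)=\int_{I_j}Q\nu,\qquad\sum_{l\in\Lambda_j}|\delta_l|\le2\int_{I_j}|\nu|\le CL\,\Delta(F)\,\pi_j .$$
Multiplying the inequality by $2JN_j$ and summing over $j$ proves the first claim.

Expand $z\mapsto\phi_s(\cdot-z)$ to degree $J$ about the centre of $I_j$. Since $\|\phi_s^{(k)}\|_1\le s^{-k/2}\sqrt{k!}$ and $|I_j|\le3/\sqrt L$, the remainder has $L^1$ norm at most $(|I_j|/\sqrt s)^{J+1}\le1/n$. The quadrature is exact for the polynomial part, so
$$n\Big\|\nu*\phi_s-\sum_l\delta_l\phi_s(\cdot-W_l)\Big\|_1\le3\int|\nu|\le CL\,\Delta(F).$$
Thus $f=F*\phi_s-\sum_l\delta_l\phi_s(\cdot-W_l)$ has $\|f\|_*\le CL\Delta(F)$. The function in the second claim is $f-\phi\int f$, whose norm is at most $2\|f\|_*$. ∎

### Proof of Theorem 2.1

Small $n$ are covered by enlarging $C$.

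*Type I error.* Given $S$, write $X=\xi+\sqrt s\,\varepsilon$ with $\xi=\theta+U$. Here $U\sim N(0,R-s\mathbf I)$, $\varepsilon\sim N(0,\mathbf I)$ and $\theta$ are independent, and each $U_i$ is $N(0,\rho)$. Given $\xi$, the statistic $T_n$ is a sum of independent terms. Its conditional mean is $\bar T=\sum_i\mathcal K\Psi(\xi_i)$, and its conditional variance is at most $\sum_i\mathcal K(\Psi^2)(\xi_i)$. This proves (6).

By Lemma A.3, $\bar T\ge0$ and the conditional variance is at most $CL^2\bar T$. Under $H_0$ we have $E\bar T\le CL^{5/2}$. Hence $E|T_n|\le CL^{5/2}$ and $P(T_n>L^3)\le C/\sqrt L$.

The same bound holds if the $U_i$ have variances below $\rho$, as claimed in Section 2.3. Their densities are then at most $\phi_\rho$ on $|u|\ge1$, while $\mathcal K\Psi\le CL^2/n$ on $|u|\le1$ by (A.7) and (A.9).

*Type II error.* If $\sum_{i\in S}w_n(\xi_i)\ge L^4$, then $\bar T\ge cL^{7/2}$ by Lemma A.3. Chebyshev's inequality then gives $P(T_n\le L^3\mid\xi)\le C/L$. It remains to bound the probability that this sum is below $L^4$.

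Let $\mathcal Y=\{y:D_n(y)>L^6\}$, which we may assume is nonempty. Since $w_n\le1$, we have $n\alpha>L^6$. Hence $|S|\ge n\alpha/2$ except with probability at most $4L^{-6}$.

By C2, given $S$, we can represent $U_i$ for $i\in S$ as $V_i+\sqrt{\rho-\rho_1}\,\zeta_i$. Here each $V_i$ is $N(0,\rho_1)$, and the $\zeta_i$ are independent standard normal variables, independent of $V$. Apply Markov's inequality to the number of $V_i$ outside $\mathcal Y$. It shows that at least $|S|/L$ of the $V_i$ lie in $\mathcal Y$, except with probability at most $P(W\notin\mathcal Y)/(1-1/L)$.

Given such $S$ and $V$, the variables $w_n(\xi_i)$, $i\in S$, are independent and lie in $[0,1]$. Their sum has mean at least $L^5/2$, so it is below $L^4$ with probability at most $CL^{-5}$. This proves the upper bound.

*Lower bound.* We may assume that $D_n(y)\le L^{-7}$ for some $y$, so that $\alpha\le L^{-7}$. Draw the factors $W_l$. Independently, draw $A$ uniformly from the box $\mathcal A=\prod_l[0,\bar A_l]$.

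Define a law $P_0$ as follows. Each index independently joins group $l$ with probability $A_l$, and otherwise joins no group. Set $X_i=W_l+\sqrt s\,\varepsilon_i$ in group $l$, and $X_i=\varepsilon_i$ outside the groups. The memberships are independent of the factors. Given the memberships, $X$ is centred normal with a block equicorrelation matrix satisfying C1. Given $A$ and the factors, the $X_i$ are independent with density
$$f_A=\phi+\sum_lA_ld_l\ \ge\ \phi/2 .$$

To define $P_1$, draw $S$, $\theta$ and an independent $W\sim N(0,\rho_1)$. For $i\in S$ set $X_i=\theta_i+W+\sqrt{1-\rho_1}\,\varepsilon_i$. Treat the other indices as before, but with membership probabilities $A_l/(1-\alpha)$. Given $S$ and the memberships, this is model (3) with a matrix satisfying C1 and C2. Hence $\mathcal R_n^*\ge1-\mathrm{TV}(P_0,P_1)$.

Given $A$, $W$ and the factors, the observations under $P_1$ are independent with density
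$$f_A^1=f_A+\alpha(F*\phi_s-\phi),\qquad F=G*N(W,\rho-\rho_1),$$
and $\alpha\Delta(F)=D_n(W)$. Fix factors in $\mathcal E$ and a value of $W$ with $D_n(W)\le L^{-7}$. Put $A'=A+\alpha\delta^F$. Lemma A.5 has two consequences.

- The law of $A'$ is within total variation $\alpha\sum_l|\delta_l|/\bar A_l\le C/L$ of the uniform law on $\mathcal A$.
- We have $\|f_A^1-f_{A'}\|_*\le CL^{-6}$. When $A'\in\mathcal A$, inequality (A.10) bounds the total variation between the $n$-fold products by $CL^{-3}$.

After integrating over $A$, the two conditional laws of $X$ are within $C/L$ of each other. Averaging over $W$ and the factors gives
$$\mathrm{TV}(P_0,P_1)\le P\{D_n(W)>L^{-7}\}+P(\mathcal E^c)+C/L,$$
which proves the lower bound.

*The case where $R$ does not depend on $S$.* Now let $P_1$ be the law obtained by adding an independent $\theta$ to a draw from $P_0$. Then $f_A^1=f_A+\alpha(G*f_A-f_A)$. Let $F_l$ be the point mass at $W_l$, let $G_l=G*F_l$, and let $\bar G=G*N(0,\rho)$. Writing $[F]=F*\phi_s-\phi$, we have
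$$G*f_A-f_A=[\bar G]+\sum_lA_l\big([G_l]-[\bar G]-[F_l]\big).$$
Accordingly, put
$$A'=A+\alpha\delta^{\bar G}+\alpha\sum_lA_l\big(\delta^{G_l}-\delta^{\bar G}-\delta^{F_l}\big),$$
$$\Gamma=\alpha\Delta(\bar G)+\alpha\sum_l\bar A_l\{\Delta(G_l)+\Delta(\bar G)+\Delta(F_l)\}.$$
By hypothesis, $\alpha\le\alpha\Delta(\bar G)\le L^{-8}$. Also $E\Delta(G_l)=\Delta(\bar G)$ and $E\Delta(F_l)=n\int w_n\phi_\rho\le C\sqrt L$. Thus $\Gamma\le L^{-7}$ except with probability at most $C/\sqrt L$. On this event and $\mathcal E$, we again have $\|f_A^1-f_{A'}\|_*\le CL^{-6}$.

Rescale $\mathcal A$ to the unit cube. The map $A\mapsto A'$ becomes $z\mapsto z+z_0+\mathbf Bz$, where the absolute entries of $z_0$ and $\mathbf B$ sum to at most $CL^6\Gamma\le C/L$. The part of the cube mapped outside the cube therefore has volume at most $C/L$. The moduli of the eigenvalues of $\mathbf B$ sum to at most its nuclear norm, which is at most $C/L$. Hence $|\log\det(\mathbf I+\mathbf B)|\le C/L$. The law of $A'$ is thus within $C/L$ of the uniform law, and the argument concludes as before. ∎

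### Proof of Theorem 2.2

Let $B(z)=\beta_\rho(z^2)$ and $B_v(z)=\max_h\{B(z+h)-h^2/v\}$, with $B_0=B$. Then $B_v(\sqrt r)=\beta_{\rho,v}(r)$. These functions are even and Lipschitz, with values in $[0,1]$. For $v>0$,
$$E\,n^{B(z+\sqrt v\,\zeta/t_n)}=\frac{t_n}{\sqrt{2\pi v}}\int n^{B(z+h)-h^2/v}\,dh .$$
The region $|h|>\sqrt v$ contributes at most $nP(|\zeta|>t_n)\le1$. The rest contributes at most $C\sqrt L\,n^{B_v(z)}$. An interval of length $1/L$ around a maximizer contributes at least $cL^{-1/2}n^{B_v(z)}$. Consequently, for every $v\ge0$,
$$\log D_n(y)=L\Big\{B_v\Big(\sqrt r+\frac{x+y}{t_n}\Big)-\beta\Big\}+O(\log L).\tag{A.11}$$
If $\beta\ne\beta_{\rho,v}(r)$, the result follows from Theorem 2.1 and dominated convergence.

Suppose that $\beta=\beta_{\rho,v}(r)$ and $r>0$. Then $r<1$, because $\beta<1$. For $z$ near $\sqrt r$, choose a maximizer $h\ge0$, with $h=0$ when $v=0$. This is possible because $B$ is nondecreasing in the absolute value of its argument. The maximizer satisfies $h=vB'(z+h)/2$. Since $B'$ is continuous and vanishes on $[1,\infty)$, the point $z+h$ stays in a compact subset of $(0,1)$, where $B'\ge c$.

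Using the same $h$ at $z+\epsilon$ gives $B_v(z+\epsilon)\ge B_v(z)+c\epsilon$ for small $\epsilon>0$. By (A.11), $\log D_n(y)/\log L$ tends to $+\infty$ when $x+y>0$ and to $-\infty$ when $x+y<0$. Both probabilities in Theorem 2.1 therefore converge to $P(W<-x)=\Phi(-x/\sqrt{\rho_1})$. ∎

### Proof of Theorem 2.3

*Part (i).* By invariance take $\sigma_1=1$. All estimates below are uniform in $R$.

The variance of $n^{-1}\sum Z_i^2$ is at most $2/n+2\rho_n^2=o(\eta^2)$. The non-null scores change $\hat\sigma^2$ by $O_p(\alpha L)=o_p(\eta)$. Under either hypothesis, $\vartheta=1/\hat\sigma$ thus satisfies $|\vartheta^2-1|\le\eta$ with probability tending to one.

We first bound the contribution of the null scores. Given $S$, we have $Eh_k(Z_i)h_k(Z_j)=R_{ij}^k$, so $E|\sum_{i\notin S}h_k(Z_i)|\le\sqrt n+n\eta^{k/2}$ for all $k\ge0$. The generating function $e^{tz-t^2/2}$ of the Hermite polynomials gives
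$$h_k(\vartheta z)=\sum_{j\le k/2}\binom k{2j}^{1/2}p_j^{1/2}\,\vartheta^{k-2j}(\vartheta^2-1)^j\,h_{k-2j}(z).$$
Combine these two facts, and bound the square of each resulting term by the binomial theorem. For $k_n\le k\le L$ this yields
$$E\sup_{|\vartheta^2-1|\le\eta}\Big|\sum_{i\notin S}h_k(\vartheta Z_i)\Big|\le(k+1)\{\sqrt n(1+2\eta)^{k/2}+n(3\eta)^{k/2}\}\le CLn^{1/2+\eta}.\tag{A.12}$$
Markov's inequality, a union bound over $k$, and $P(\max|Z_i|>t_n)\to0$ show that the type I error tends to zero.

For the power we need a count of exceedances. Fix $z\ge0$ and $\epsilon>0$ with $z^2+\epsilon<1-\beta$. Divide $S$ into blocks of size $m=\lceil n^{z^2+\epsilon}\rceil$, discarding any remainder. Slepian's inequality [19] says that increasing the correlations of standard normal variables makes their maximum stochastically smaller. The maximum of $Z_i$ over a block thus dominates $\sqrt{\rho_n}\,\zeta_0+\sqrt{1-\rho_n}\max_{1\le i\le m}\zeta_i$, where the $\zeta_i$ are independent standard normal variables. It exceeds $zt_n$ with probability tending to one. Markov's inequality for the number of failing blocks now gives
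$$P\Big(\#\{i\in S:Z_i>zt_n\}\ge\tfrac14n^{1-\beta-z^2-\epsilon}\Big)\to1.\tag{A.13}$$

If $2\sqrt r+\sigma^2\ge2$, then $\beta<\beta^{\rm ind}(r,\sigma^2)$ implies $\sqrt r+\sigma\sqrt{1-\beta}>1$. By (A.13), the rule based on the maximum rejects with probability tending to one.

Otherwise, consider
$$\ell(y)=1-\beta+y^2/2-(y-\sqrt r)^2/\sigma^2 .$$
This concave function has its maximum at $y_0=2\sqrt r/(2-\sigma^2)\in(\sqrt r,1)$, and $\ell(y_0)>1/2$. Fix $y\in(\sqrt r,y_0)$ with $\ell(y)>1/2$. Let $k$ be the largest even integer with $2\sqrt k\le yt_n$, so that $k_n\le k\le L$ for large $n$. By Lemma A.1 and $H_k'=kH_{k-1}$, the even function $h_k$ is positive and increasing on $[2\sqrt k,\infty)$.

A negative term $h_k(\vartheta X_i)$ therefore requires $|X_i|\le(1+\eta)yt_n$, and its size is at most $e^{(1+\eta)X_i^2/4}$. Since $\ell$ increases on $(-\infty,y_0]$,
$$E\sum_{i\in S}e^{(1+\eta)X_i^2/4}\,1\{|X_i|\le(1+\eta)yt_n\}\le n^{\ell(y)+o(1)}.\tag{A.14}$$

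Now take a small fixed $\delta>0$ and put $y'=y+\delta$. From its definition, $\Omega(y't_n,k)\le\{C\delta^{3/2}+o(1)\}L$. Lemma A.1 gives
$$h_k(y't_n)\ge n^{y'^2/2-C\delta^{3/2}-o(1)}.$$
Apply (A.13) with $z=(y'+\delta^2-\sqrt r)/\sigma$ and $\epsilon=\delta^2$. This is allowed for small $\delta$, because $\ell(y)>y^2/2$. For large $n$, every score counted there has $\vartheta X_i\ge y't_n$. These scores contribute at least $n^{\ell(y')-C\delta^{3/2}-o(1)}$.

Since $\ell'(y)>0$, this contribution exceeds $n^{\ell(y)+c\delta}$ when $\delta$ is small enough. By (A.12) and (A.14), it dominates the null scores, the negative terms and the threshold, with probability tending to one. This proves (i).

*Part (ii).* Formula (2) can be written as
$$\beta^{\rm ind}(r,\sigma^2)=\max_y\big\{\tfrac12+\tfrac12\min(y^2,1)-(y-\sqrt r)^2/\sigma^2\big\}.$$
For $0<r<1$ the maximizer differs from $\sqrt r$, so this is strictly increasing in $\sigma^2$. Taking $\tau=\omega/2$ in (A.3), and using the last line of (5), gives $\beta_\rho\le\beta^{\rm ind}(\cdot,s)$. Also,
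$$\min_u\big\{(y-u)^2/s+(u-\sqrt r)^2/v\big\}=(y-\sqrt r)^2/(s+v).$$
It follows that
$$\beta_{\rho,\sigma^2-1}(r)\le\beta^{\rm ind}(r,\sigma^2-\rho)<\beta^{\rm ind}(r,\sigma^2).$$

Condition C1 implies $|R_{ij}|\le\rho$ for $i\ne j$. Given $S$, model (3) with $G=N(\mu,\sigma^2-1)$ is an instance of (4) whose correlations are no larger in absolute value. Theorem 2.2 with $\rho_1=\rho$ therefore gives $\mathcal R_n^*\to1$ for every $\beta$ strictly between $\beta_{\rho,\sigma^2-1}(r)$ and $\beta^{\rm ind}(r,\sigma^2)$. ∎
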